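# A sharp exponent for the obstruction to the bilinear control of the Gross-Pitaevskii equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2019, Chambrion and Thomann extended the Ball-Marsden-Slemrod obstruction to the three-dimensional Gross-Pitaevskii equation with a logarithmic control potential. This note considers every form-bounded potential for which the linear equation is well posed in the energy space, with locally Lipschitz dependence on $L^r$ controls. If $r<2$, the obstruction always holds for $L^p$ controls with $p>r$. Both inequalities must be strict. For $r=2$ we give a potential, singular on two spheres, for which the linear equation is exactly controllable in large time between all radial finite-energy states of equal mass. The same holds for the cubic equation when the mass is small in terms of the energy per unit mass.

## 1. Introduction and results

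### 1.1 Introduction

Let $H=-\Delta+|x|^2$ on $\mathbf R^3$, and let $\mathcal H^s$ be the space with norm $\|H^{s/2}f\|_{L^2}$. We are interested in the states that a real control $u$ can produce in
$$i\partial_t\psi+H\psi=u(t)K(x)\psi-\sigma|\psi|^2\psi,\qquad \psi(0)=\psi_0\in\mathcal H^1,\tag{1}$$
with $\sigma\in\{0,1\}$. The potential $K$ is always real and form-bounded: $\int|K||f|^2\le C\|f\|^2_{\mathcal H^1}$. Thus it maps $\mathcal H^1$ to $\mathcal H^{-1}$.

A *solution* on $[0,T]$ is a function $\psi\in C([0,T];\mathcal H^1)\cap L^2(0,T;L^\infty)$ such that, in $\mathcal H^{-1}$,
$$\psi=e^{itH}\psi_0+\mathcal D(uK\psi-\sigma|\psi|^2\psi),\qquad \mathcal DF(t)=-i\int_0^te^{i(t-\tau)H}F(\tau)\,d\tau.\tag{2}$$
For a class $\mathcal U$ of controls, the attainable set $\mathcal A(\psi_0,\mathcal U)$ consists of the values $\psi(T)$, for all $T\ge0$ and all controls of class $\mathcal U$ on $[0,T]$ for which the solution exists. The equation is reversible: $\overline{\psi(T-t)}$ is a solution for the control $u(T-t)$. We therefore only consider positive times.

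### 1.2 Ball-Marsden-Slemrod obstructions

Ball, Marsden and Slemrod [BMS] showed that, for a bounded control operator and $L^p$ controls with $p>1$, countably many compact sets cover the attainable set. Later versions deal with $L^1$ controls [BCC], semilinear systems [D] and time-dependent potentials [L]. Chambrion and Thomann obtained the obstruction for (1), first for a class of bounded Lipschitz potentials [CT1], then for $K=\log|x|\,\mathbf 1_{|x|\le1}$, which does not preserve $\mathcal H^1$ [CT2]. That example raises the question of whether any potential can be mild enough to define a flow in $\mathcal H^1$ and still escape the obstruction.

This does happen on bounded domains. Beauchard and Laurent [BL] proved local exact controllability in spaces that the control operator does not preserve, and Nersesyan [N1] combined local exact with approximate controllability to obtain global results. Boussaïd and Duca [BD] reached $H^1$ on an interval by means of interior singularities, and left the one-dimensional harmonic oscillator open. Small-time results for nonlinear equations on the circle, with five controls, are proved in [BDR] and [N2]. We know of no published exact controllability result for (1).

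### 1.3 Main results

The first Picard iterate over one period is
$$A_uf=-i\int_0^{2\pi}u(t)e^{-itH}Ke^{itH}f\,dt.$$
Borrowing a term from linear systems theory, we call $K$ *$r$-admissible* if
$$\|A_uf\|_{\mathcal H^1}\le C\|u\|_{L^r(0,2\pi)}\|f\|_{\mathcal H^1}.$$

**Theorem 1.** *Let $1\le r<2$.*

*(i) $K$ is $r$-admissible if and only if, for $\sigma=0$ and every $\psi_0\in\mathcal H^1$, the map $u\mapsto\psi$ is well defined and locally Lipschitz from $L^r(0,2\pi)$ to $C([0,2\pi];\mathcal H^1)$.*

*(ii) In that case, for $\sigma\in\{0,1\}$, equation (1) is locally well posed for $L^r$ controls, and for every $\psi_0\in\mathcal H^1$ the set $\mathcal A(\psi_0,\bigcup_{p>r}L^p)$ is a countable union of compact subsets of $\mathcal H^1$.*

The logarithmic potential is $r$-admissible for all $r>1$, by the first lemma of [CT2, §3.1]. So the obstruction in [CT2] depends on no other feature of that potential. At $r=2$ the situation changes.

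**Theorem 2.** *Let $\nu>1$ and*
$$K(x)=\frac{\mathbf 1_{|x|<1}}{\sqrt{1-|x|}}+\frac{\mathbf 1_{|x|<2}}{\sqrt{2-|x|}}+(1-|x|)^\nu\,\mathbf 1_{|x|<1}.$$
*Then $K$ is $2$-admissible. For $L^2$ controls, (1) is locally well posed in $\mathcal H^1$, globally if $\sigma=0$, with smooth dependence on $(\psi_0,u)$.*

*(i) Let $\sigma\in\{0,1\}$, and let $\psi_0\in\mathcal H^1$ be radial and nonzero on at least one of the spheres $|x|=1$, $|x|=2$. Then even for continuous controls, the attainable set is not contained in a countable union of compact subsets of $\mathcal H^1$.*

*Moreover, for all $\nu$ outside a countable set:*

*(ii) If $\sigma=0$ and $\psi_0\in\mathcal H^1$ is radial, then*
$$\mathcal A(\psi_0,L^2)=\{f\in\mathcal H^1\text{ radial}:\ \|f\|_{L^2}=\|\psi_0\|_{L^2}\}.$$

*(iii) If $\sigma=1$, for every $M$ there is $\varepsilon>0$ such that $\psi_1\in\mathcal A(\psi_0,L^2)$ whenever $\psi_0,\psi_1$ are radial, $\|\psi_0\|_{L^2}=\|\psi_1\|_{L^2}\le\varepsilon$, and $\|\psi_j\|_{\mathcal H^1}\le M\|\psi_j\|_{L^2}$ for $j=0,1$.*

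The flow preserves mass and radial symmetry, so the set in (ii) is as large as it can be. The condition $p>r$ in Theorem 1 cannot be replaced by $p\ge r$ either. To see this, one deletes the logarithm from the example of [CT2].

**Proposition 3.** *The potential $K=\mathbf 1_{|x|<1}$ is $4/3$-admissible. For $\sigma=0$ and $\psi_0=e^{-|x|^2/2}$, the set $\mathcal A(\psi_0,L^{4/3})$ is not contained in a countable union of compact subsets of $\mathcal H^1$.*

Unlike [CT2], we do not claim global existence when $\sigma=1$.

### 1.4 Content of the paper

Section 2 collects the linear estimates. Theorem 1 is proved in Section 3. The key fact is that the spectral components of $Kh$, for an eigenfunction $h$, have asymptotically convex norms. Section 4 proves Theorem 2. There, each singular sphere is almost decoupled from infinitely many modes, but the two spheres never fail together at high frequency. We exploit this along trajectories that visit two different eigenstates. Section 5 proves Proposition 3.

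## 2. Strichartz and smoothing estimates

We write $\rho=|x|$, $L^q_TY=L^q(0,T;Y)$ and $\widehat F(n)=\int F(t)e^{-int}dt$. The spectral projectors of $H$ are $P_\lambda$, $\lambda=3,5,7,\dots$, so that $e^{2\pi iH}=I$. The usual Sobolev spaces are denoted by $H^s$.

In dimension $d\in\{1,3\}$, the Strichartz estimates read $\|H^{s/2}e^{itH}f\|_{L^q_TL^p}\le C_T\|f\|_{\mathcal H^s}$ for $p,q\ge2$ with $2/q+d/p=d/2$; see [CT1, (1.9)]. Set $\|f\|_*=\|f\|_{\mathcal H^1}+\|\rho\nabla f\|_{L^\infty}$. Then
$$\|e^{itH}f\|_{L^3_TL^\infty}\le C_T\|f\|_{\mathcal H^1},\qquad \big\|\,\|e^{itH}f\|_*\big\|_{L^4_T}\le C_T\|f\|_{\mathcal H^1}\quad(f\text{ radial in the second bound}).\tag{3}$$
The first bound uses $(q,p)=(3,18/5)$ and the Sobolev embedding. For the second, the odd function $w=\rho f$ evolves by the one-dimensional oscillator, and $|\rho\nabla f|\le2\|w'\|_{L^\infty}$. One applies $(q,p)=(4,\infty)$ to $\partial_\rho e^{itH}w=e^{itH}(\cos(2t)w'+i\sin(2t)\rho w)$.

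The normalized Hermite functions satisfy, locally uniformly [S, §8.22],
$$h_n(\rho)=\beta_n\big(\cos(\sqrt{2n+1}\,\rho-n\pi/2)+O(n^{-1/2})\big),\qquad \beta_n\asymp n^{-1/4}.\tag{4}$$
The next lemma is a known form of local smoothing; the argument for $s=0$ is as in [CDHLY].

**Lemma 4.** *For $\zeta\in C_c^\infty(\mathbf R^3)$ and $0\le s\le2$,*
$$\|\zeta P_\lambda f\|_{H^s}\le C\lambda^{\frac s2-\frac14}\|f\|_{L^2},\qquad \|P_\lambda(\zeta F)\|_{L^2}\le C\lambda^{-\frac s2-\frac14}\|F\|_{H^s}.$$

*Proof.* Expand $P_\lambda f$ in products $h_{n_1}\otimes h_{n_2}\otimes h_{n_3}$, and split the sum in three according to which index is largest. As $n_1+n_2+n_3$ is fixed, the terms are orthogonal on every slab $|x_1|\le C$. When $n_1$ is largest, each product has norm $O(\lambda^{-1/4})$ there, by (4). This gives the first bound for $s=0$, and the second follows by duality.

A derivative of order $m\le2$ of $P_\lambda f$ is a sum of at most three eigenfunctions, with eigenvalues within $4$ of $\lambda$ and norms $O(\lambda^{m/2})\|f\|_{L^2}$. Also $P_\lambda(\zeta F)=\lambda^{-1}P_\lambda H(\zeta F)$. This gives $s=2$, and we interpolate. ∎

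By Lemma 4 and Parseval's identity in time, $\zeta e^{itH}$ maps $\mathcal H^1$ to $L^2_TH^{3/2}$, and $F\mapsto\int_0^T e^{-i\tau H}\zeta F\,d\tau$ maps $L^2_TH^{1/2}$ to $\mathcal H^1$. Interpolating with the trivial bounds in $L^\infty_TH^1$ and $L^1_TH^1$ gives
$$\|\zeta e^{itH}f\|_{L^4_TH^{5/4}}\le C_T\|f\|_{\mathcal H^1},\qquad\Big\|\int_0^Te^{-i\tau H}\zeta F\,d\tau\Big\|_{\mathcal H^1}\le C_T\|F\|_{L^{4/3}_TH^{3/4}}.\tag{5}$$

We solve (2) in the Banach space $Z_T$ of functions $\psi=e^{itH}\phi$, with $\phi\in C([0,T];\mathcal H^1)$, such that
$$\|\psi\|_{Z_T}=\|\phi(0)\|_{\mathcal H^1}+\sup_{t_0<\dots<t_N}\Big(\sum_i\|\phi(t_{i+1})-\phi(t_i)\|_{\mathcal H^1}^2\Big)^{1/2}<\infty.$$
Suppose that $1\le p\le2$ and $\|\int_s^te^{-i\tau H}F\,d\tau\|_{\mathcal H^1}\le\|g\|_{L^p(s,t)}$ for all $s<t$. The definition then gives
$$\|\mathcal DF\|_{Z_T}\le\|g\|_{L^p_T},\qquad\|\mathcal DF\|^2_{Z_T}\le\|g\|^p_{L^p_T}\big(2\|\mathcal DF\|_{L^\infty_T\mathcal H^1}\big)^{2-p}.\tag{6}$$
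The following decomposition is due to Koch and Tataru; see [HHK].

**Lemma 5.** *If $\|e^{itH}\phi\|_{Z_T}\le1$, then $\phi=\sum_{j\ge0}\phi_j$, where $\phi_j$ is a step function with at most $C4^j$ steps and $\|\phi_j\|_{L^\infty_T\mathcal H^1}\le C2^{-j}$. If $\phi$ is radial, so are the $\phi_j$.*

*Proof.* Starting from $0$, mark a new time whenever $\phi$ has moved by $2^{-j}$ since the last mark. This happens at most $4^j$ times. Freezing $\phi$ between marks gives a step function $\phi^j$ within $2^{-j}$ of $\phi$. Take $\phi_0=\phi^0$ and $\phi_j=\phi^j-\phi^{j-1}$. ∎

Since $\sum_j4^{j/q}2^{-j}<\infty$ for $q>2$, the bounds (3) and (5) for free solutions yield
$$\|\psi\|_{L^3_TL^\infty}+\|\zeta\psi\|_{L^4_TH^{5/4}}\le C_T\|\psi\|_{Z_T},\qquad\text{and}\quad\big\|\,\|\psi\|_*\big\|_{L^4_T}\le C_T\|\psi\|_{Z_T}\ \text{ for radial }\psi.\tag{7}$$

## 3. Proof of Theorem 1

### 3.1 Existence theory

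The control term is handled as a Young integral.

**Lemma 6.** *If $K$ is $r$-admissible and $r<2$, then for $0\le s\le t\le T$,*
$$\Big\|\int_s^te^{-i\tau H}uK\psi\,d\tau\Big\|_{\mathcal H^1}\le C_T\|u\|_{L^r(s,t)}\|\psi\|_{Z_T}.\tag{8}$$

*Proof.* By periodicity, the admissibility bound holds on every subinterval of $[0,T]$. Let $\|\psi\|_{Z_T}=1$ and apply it on each step of $\phi_j$. By Hölder's inequality, $\phi_j$ contributes at most $C_T2^{-j}4^{j(1-1/r)}\|u\|_{L^r(s,t)}$. This is summable because $r<2$. ∎

It will be convenient to allow any real $\sigma$.

**Proposition 7.** *Assume (8) for some $r\in[1,2]$, and consider $L^r$ controls.*

*(a) Solutions exist for short times, are unique, conserve the $L^2$ norm and belong to $Z_T$. The set of $(\psi_0,u,\sigma)$ for which the solution exists on $[0,T]$ is open, and the solution is a smooth function on it.*

*(b) For $\sigma=0$ solutions are global. The propagator $U^u(T)\in\mathcal L(\mathcal H^1)$ is invertible and depends smoothly on $u$ in operator norm, with $U^v(2\pi)=I+A_v+O(\|v\|_{L^r}^2)$ as $v\to0$.*

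*(c) For fixed $T$ and $(\psi_0,u)$ in a bounded set, the solutions exist on $[0,T]$ for $|\sigma|$ small, are bounded in $Z_T$, and differ by $O(\sigma)$ from those with $\sigma=0$.*

*Proof.* Solutions lie in $C([0,T];\mathcal H^1)\cap W^{1,1}(0,T;\mathcal H^{-1})$, so their squared $L^2$ norms can be differentiated. As $uK$ is real, mass is conserved, and the difference $z$ of two solutions satisfies
$$\tfrac d{dt}\|z\|_{L^2}^2\le C(\|\psi\|_{L^\infty}^2+\|\tilde\psi\|_{L^\infty}^2)\|z\|_{L^2}^2.$$
Uniqueness follows.

Let $\Phi(\psi)$ be the right side of (2), with $\|\psi_0\|_{\mathcal H^1}\le M$ and $T\le1$. The Leibniz rule and (7) give $\|\psi_1\overline{\psi_2}\psi_3\|_{L^1_T\mathcal H^1}\le CT^{1/3}\prod\|\psi_i\|_{Z_T}$. By (6) and (8), the Lipschitz constant of $\Phi$ on the ball of radius $2M$ in $Z_T$ is at most
$$C\big(\|u\|_{L^r_T}+|\sigma|T^{1/3}M^2\big).\tag{9}$$
When this is at most $1/2$, $\Phi$ is a contraction of the ball. It is a continuous real polynomial in $(\psi,\psi_0,u,\sigma)$, so its fixed point is smooth in the parameters. Subdividing the time interval and using uniqueness gives (a).

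For $\sigma=0$, (9) does not involve $M$, and the fixed point is a Neumann series. With reversibility, this gives (b). For bounded $u$ the number of subintervals needed is bounded, which gives (c). ∎

This proves the direct implication in Theorem 1(i). Conversely, assume the Lipschitz property, and let $\psi^\epsilon$ be the linear solution with control $\epsilon u$. The quotients
$$\epsilon^{-1}(\psi^\epsilon(2\pi)-\psi_0)=\mathcal D(uK\psi^\epsilon)(2\pi)$$
are bounded in $\mathcal H^1$ and tend to $A_u\psi_0$ in $\mathcal H^{-1}$. Hence $A_u\psi_0\in\mathcal H^1$ for all $u$ and $\psi_0$. The closed graph theorem and the uniform boundedness principle give admissibility.

### 3.2 Meagerness of the attainable set

Let $K$ be $r$-admissible with $r<2$. Compactness will come from the fact that $K$ commutes with $|x|^2$.

**Lemma 8.** *If $Hh=\mu h$, then $m_\lambda:=\|P_\lambda(Kh)\|_{\mathcal H^1}\to0$ as $\lambda\to\infty$.*

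*Proof.* We have $\|A_uh\|^2_{\mathcal H^1}=\sum_\lambda|\widehat u(\lambda-\mu)|^2m_\lambda^2$, and admissibility extends to complex $u$. Choosing $u=e^{i(\lambda_0-\mu)t}\mathbf 1_{[0,1/N]}$ gives
$$\sum_{|\lambda-\lambda_0|\le N}m_\lambda^2\le CN^{2-2/r}\qquad\text{for all }\lambda_0\text{ and }N\ge1.\tag{10}$$
In particular $(m_\lambda)$ is bounded. Put $g=Kh$. Since $|x|^2h$ is a finite sum of eigenfunctions, we also get $\|P_\lambda(|x|^2g)\|_{L^2}=O(\lambda^{-1/2})$.

Let $a_j=x_j+\partial_j$ and $G=\frac14\sum_ja_j^2$, so that $|x|^2=\frac12H+G+G^*$. The operator $G$ lowers eigenvalues by $4$. Since $\sum a_j^*a_j=H-3$ and $\sum a_ja_j^*=H+3$, the Cauchy-Schwarz inequality gives $\|GP_\lambda\|\le\lambda/4$ on $L^2$. Now
$$\tfrac\lambda2P_\lambda g=P_\lambda(|x|^2g)-GP_{\lambda+4}g-G^*P_{\lambda-4}g,$$
and therefore
$$2m_\lambda\le m_{\lambda+4}+m_{\lambda-4}+O(1/\lambda).$$

Let $m=\limsup m_\lambda$, and choose $\lambda_n\to\infty$ with $m_{\lambda_n}\to m$. The last inequality forces $m_{\lambda_n+4}\to m$, and by induction $m_{\lambda_n+4j}\to m$ for each $j\ge0$. Then (10) gives $Nm^2/4\le CN^{2-2/r}$ for all $N$. As $r<2$, we conclude that $m=0$. ∎

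**Lemma 9.** *Let $r<p<\infty$. If $v_n\rightharpoonup0$ in $L^p_T$ and $\psi\in Z_T$, then $\mathcal D(v_nK\psi)\to0$ in $Z_T$.*

*Proof.* By (8) and the second bound in (6), convergence in $L^\infty_T\mathcal H^1$ suffices. The series in the proof of Lemma 6 converges uniformly in $n$, so we may assume that $e^{-itH}\psi$ is a step function. By admissibility and density, it remains to show that
$$\int_s^tv_ne^{-i\tau H}Ke^{i\tau H}h\,d\tau\to0\quad\text{in }\mathcal H^1$$
uniformly in $s,t$, for each eigenfunction $h$.

Each spectral component tends to $0$ uniformly, by weak convergence. For the components $\lambda>\Lambda$, split $v_n$ at height $M$. Apply Bessel's inequality to the bounded part and admissibility to the rest. The total contribution is at most
$$C_TM\sup_{\lambda>\Lambda}m_\lambda+CM^{1-p/r}.$$
We take $M$ large, then $\Lambda$ large, and use Lemma 8. ∎

Suppose that $u_n\rightharpoonup u$ in $L^p_T$ and that the solution $\psi$ for $u$ exists on $[0,T]$. Put $M=1+\|\psi\|_{L^\infty_T\mathcal H^1}$. Since $p>r$, one subdivision of $[0,T]$ makes (9) at most $1/2$ on each piece, for $u$ and all the $u_n$. On a piece starting at $t_0$, as soon as $\|\psi_n(t_0)\|_{\mathcal H^1}\le M$, the solution $\psi_n$ exists and
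$$\|\psi_n-\psi\|_{Z}\le2\|\psi_n(t_0)-\psi(t_0)\|_{\mathcal H^1}+2\|\mathcal D((u_n-u)K\psi)\|_{Z},$$
with $Z$ and $\mathcal D$ taken on that piece. By Lemma 9 and induction, $\psi_n$ exists on $[0,T]$ for large $n$ and tends to $\psi$ in $C([0,T];\mathcal H^1)$.

Consider the compact metrizable space $[0,N]\times\{\|u\|_{L^p(0,N+1)}\le N\}$, with the weak topology on controls. By what precedes and local existence, the pairs $(t,u)$ for which the solution exists on $[0,t]$ form an open subset, on which $(t,u)\mapsto\psi(t)$ is continuous. Such an open set is a countable union of compact sets, and so is its image. The union over integers $N\ge1$, with $p=r+1/N$, proves Theorem 1. ∎

## 4. Proof of Theorem 2

### 4.1 Existence theory

Fix a smooth function $\eta(\rho)$ equal to $0$ for $\rho\le1/2$ and to $1$ for $\rho\ge3/4$. For $j=1,2$, let $B_j=\{\rho<j\}$ and
$$\kappa_j=\eta(\rho)(j-\rho)^{-\alpha}\mathbf 1_{B_j}.$$
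Here $\alpha=1/2$; the value $\alpha=0$ is used in Section 5. Let $\Pi_jf$ be the harmonic function in $B_j$ with the same boundary trace as $f$. For radial $f$ it is the constant $f(j)$. We write
$$Kf=\sum_j\kappa_j\Pi_jf+Rf,\qquad Rf=Vf+\sum_j\kappa_j(f-\Pi_jf),$$
where $V=K-\kappa_1-\kappa_2$ is Lipschitz and supported in $\overline{B_1}$.

**Lemma 10.** *For $\alpha\in\{0,\frac12\}$, we have $\|P_\lambda(\kappa_j\Pi_jf)\|_{\mathcal H^1}\le C\lambda^{\frac\alpha2-\frac14}\|\Pi_jf\|_{H^1(B_j)}$.*

*Proof.* Put $k=\sqrt\lambda$ and expand $\Pi_jf=\sum g_{\ell m}(\rho/j)^\ell Y_{\ell m}$ in spherical harmonics. Then $\sum(1+\ell)|g_{\ell m}|^2\le C\|\Pi_jf\|^2_{H^1(B_j)}$. The range of $P_\lambda$ has an orthonormal basis of functions $\rho^{-1}y(\rho)Y_{\ell m}$, in which each pair $(\ell,m)$ occurs at most once, $y$ is real, and
$$y''+qy=0,\qquad q=k^2-\rho^2-\ell(\ell+1)\rho^{-2}.$$
It thus suffices to show that $I=\int\kappa_j(\rho/j)^\ell\rho\,y\,d\rho$ satisfies $|I|\le Ck^{\alpha-3/2}(1+\ell)^{1/2}$.

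On $J=[1/2,2]$, Lemma 4 gives $\|y\|_{L^2(J)}\le Ck^{-1/2}$ and $\|y\|_{H^1(J)}\le Ck^{1/2}$. Hence $|y|\le C$ on $J$, and $|I|\le C(1+\ell)^{\alpha-1}$. This settles the case $k\le4(1+\ell)$.

Otherwise $3k^2/4\le q\le k^2$ and $|q'|\le Ck^2$ on $J$. The function $E=y'^2+qy^2$ satisfies $|E'|\le CE$, so $\sup_JE\le C\int_JE\le Ck$. Thus $|y|\le Ck^{-1/2}$ and $|y'|\le Ck^{1/2}$, and the interval $[j-1/k,j]$ contributes $O(k^{\alpha-3/2})$ to $I$. On $[1/2,j-1/k]$, write $y=-y''/q$ and integrate by parts. The supremum and the total variation of $\kappa_j(\rho/j)^\ell\rho/q$ there are $O(k^{\alpha-2})$, so this part is also $O(k^{\alpha-3/2})$. ∎

**Lemma 11.** *We have $\|Rf\|_{H^{3/4}(\mathbf R^3)}\le C\|f\|_{H^{5/4}(B_2)}$. For radial $f$ and any $\delta>0$,*
$$|f(1)|+|f(2)|+\|Rf\|_{H^{3/4}}\le\delta\|f\|_*+C_\delta\|f\|_{L^2}.$$

*Proof.* Let $d=j-\rho$. We use the fractional Hardy inequality $\|d^{-1/4}F\|_{L^2(B_j)}\le C\|F\|_{H^{1/4}(B_j)}$ [LM, Ch. 1, §11]. By elliptic regularity, $g=f-\Pi_jf$ has $H^{5/4}(B_j)$ norm at most $C\|f\|_{H^{5/4}(B_j)}$, and its trace is zero. The weighted Hardy inequality along rays gives, on the shell $1/2<\rho<j$,
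$$\|d^{-5/4}g\|_{L^2}\le C\|d^{-1/4}\nabla g\|_{L^2}\le C\|f\|_{H^{5/4}(B_j)}.$$
Moreover $g=O(d^{3/4})$ on almost every ray, so $\nabla(\kappa_jg)$ has no surface term. Hence $d^{1/4}(|\kappa_jg|+|\nabla(\kappa_jg)|)$ is controlled in $L^2$. By the dual of the fractional Hardy inequality, $\kappa_jg$ and its gradient are controlled in $H^{-1/4}(\mathbf R^3)$. As $Vf$ is controlled in $H^1$, the first bound follows.

For radial $f$ we have $|\nabla(\kappa_j(f-f(j)))|\le Cd^{-1/2}\|f\|_*$. Thus $\|Rf\|_{W^{1,9/5}}\le C\|f\|_*$, and $W^{1,9/5}$ embeds compactly in $H^{3/4}$ on balls. If $\|f_n\|_*\le1$ and $f_n\to0$ in $L^2$, then $f_n\to0$ uniformly on $1/2\le\rho\le2$. So $Rf_n\to0$ in $L^1$, and by compactness in $H^{3/4}$. The second bound follows by contradiction. ∎

We now estimate the left side of (8). The spectral components of the trace terms are $P_\lambda\kappa_j\Pi_j\widehat{(\mathbf 1_{[s,t]}u\psi)}(\lambda)$, to which we apply Lemma 10 and Bessel's inequality. To $uR\psi$ we apply (5). The resulting bound is
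$$C_T\|u\|_{L^2(s,t)}\Big(\sum_j\|\Pi_j\psi\|_{L^\infty_TH^1(B_j)}+\|R\psi\|_{L^4_TH^{3/4}}\Big).$$
By Lemma 11 and (7), (8) holds with $r=2$. So $K$ is $2$-admissible and Proposition 7 applies. For radial $\psi$ and any $\delta>0$, we obtain in addition
$$\|\mathcal D(uK\psi)\|_{Z_T}\le\|u\|_{L^2_T}\big(\delta\|\psi\|_{Z_T}+C_{\delta,T}\|\psi\|_{L^\infty_TL^2}\big).\tag{11}$$

Let $X$ be the radial subspace of $\mathcal H^1$. It is invariant under the flow, by uniqueness, and it embeds compactly in $L^2$. By (11) and mass conservation, $U^u(T)-e^{iTH}$ is compact on $X$.

### 4.2 The matrix of the potential

The normalized radial eigenfunctions are $e_n=h_{2n+1}(\rho)/(\sqrt{2\pi}\rho)$, $n\ge0$, with eigenvalues $k_n^2=4n+3$. By Lemma 4, for radial $f$,
$$k_n\langle Kf,e_n\rangle=b_{n1}f(1)+b_{n2}f(2)+O\big(k_n^{-1/4}\|Rf\|_{H^{3/4}}\big),\qquad b_{nj}=k_n\langle\kappa_j,e_n\rangle.\tag{12}$$
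For $\chi\in C_c^\infty(\mathbf R)$, the Fresnel integral gives $\int_0^\infty\chi(s)s^{-1/2}e^{-iks}ds=\chi(0)\sqrt{\pi/k}\,e^{-i\pi/4}+o(k^{-1/2})$. With (4), this yields
$$b_{nj}=\gamma_n\,j\sin(jk_n-\pi/4)+o(1),\qquad|\gamma_n|\asymp1.\tag{13}$$

**Lemma 12.** *The real numbers $K_{nm}=\langle Ke_m,e_n\rangle$ satisfy $\liminf k_n(|K_{n0}|+|K_{n1}|)>0$. For $\nu$ outside a countable set, no $K_{n0}$ vanishes and the $K_{nn}$ are linearly independent over $\mathbf Q$.*

*Proof.* The functions $\sin(\theta-\pi/4)$ and $\sin(2\theta-\pi/4)$ have no common zero. The vectors $(e_m(1),e_m(2))$, $m=0,1$, are independent, because $e_1/e_0$ is a nonzero multiple of $3-2\rho^2$. The first claim follows from (12) and (13).

Let $F$ be a nonzero polynomial in $\rho^2$ times $e^{-\rho^2}$. As a function of $\nu$, $\int KF\,dx$ is a constant plus $4\pi\int_0^1(1-\rho)^\nu F\rho^2d\rho$. This last term is analytic and tends to $0$ at infinity. It does not vanish identically, by the Weierstrass approximation theorem. So $\int KF\,dx$ vanishes for at most countably many $\nu$. Apply this to the functions $e_ne_0$ and to the nontrivial rational combinations of the $e_n^2$, which are nonzero since their terms have distinct degrees. ∎

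### 4.3 Failure of the obstruction

**Lemma 13.** *Let $F$ be a $C^1$ map from a neighbourhood of $0$ in a Banach space to $\mathcal H^1$. If its range lies in a countable union of compact sets, then $dF(0)$ is compact.*

*Proof.* By Baire's theorem, every neighbourhood of $0$ contains a ball with relatively compact image. The differential at the centre of such a ball is compact, being a uniform limit of difference quotients. We conclude by continuity of $dF$. ∎

*Proof of Theorem 2(i).* Let $\psi$ be the solution for $u=0$. Take $T$ so small that it exists on $[0,T]$ and the numbers $c_j=\int_0^T\psi(t,j)\,dt$ are not both zero. Let $\xi_n$ be the derivative of the solution at $u=0$ in the direction $v_n=\cos(k_n^2t)$. The $\xi_n$ are radial and bounded in $Z_T$, and
$$\xi_n=\mathcal D(v_nK\psi-\sigma N_n),\qquad N_n=2|\psi|^2\xi_n+\psi^2\overline{\xi_n}.$$
If (i) fails, Lemma 13 shows that $(\xi_n(T))$ is relatively compact in $\mathcal H^1$. Hence $k_n\langle\xi_n(T),e_n\rangle\to0$.

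The term $N_n$ does not affect this limit. Indeed, it is bounded in $L^1_T\mathcal H^1$, so after a smooth cutoff to $\rho\le2L$ it contributes $O(k_n^{-1/2})$, by Lemma 4. The remaining part, supported in $\rho\ge L$, is $O(L^{-2})$ in $\mathcal H^1$, by the radial bound $|f|\le C\|f\|_{\mathcal H^1}/\rho$.

Now (12) and the Riemann-Lebesgue lemma give $b_{n1}c_1+b_{n2}c_2\to0$. Every angle is a limit point of $(k_n)$ modulo $2\pi$. By (13), $c_1\sin(\theta-\pi/4)+2c_2\sin(2\theta-\pi/4)=0$ for all $\theta$. Thus $c_1=c_2=0$, a contradiction. ∎

### 4.4 Exact controllability of the linear equation

From now on $\nu$ is as in Lemma 12, and control times are multiples of $2\pi$. Let $S=\{f\in X:\|f\|_{L^2}=1\}$, with tangent spaces $T_f=\{g\in X:\operatorname{Re}\langle g,f\rangle=0\}$.

Let $\mathcal G$ be the norm closure in $\mathcal L(X)$ of the semigroup of propagators, and let $\Gamma$ be the group of those $W$ with $W,W^{-1}\in\mathcal G$. We let $SU(N)$ act on $e_0,\dots,e_{N-1}$ and fix the other $e_n$. The use of the diagonal entries $K_{nn}$ to break the resonances of the oscillator comes from [CMSB].

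**Lemma 14.** *The closed real span $\mathfrak h$ of the operators $W^{-1}A_vW$, with $W\in\Gamma$ and $v\in L^2(0,2\pi)$, contains $\mathfrak{su}(N)$, and $\Gamma$ contains $SU(N)$, for every $N$.*

*Proof.* Let $\mathfrak g$ be the set of $A\in\mathcal L(X)$ such that $e^{sA}\in\mathcal G$ for all real $s$. It is closed and invariant under conjugation by $\Gamma$, and it is a real vector space by the Lie product formula. By Proposition 7(b), $(U^{sv/n}(2\pi))^n\to e^{sA_v}$ in norm. Hence $\mathfrak h\subset\mathfrak g$. Differentiating $e^{sA}A'e^{-sA}\in\mathfrak h$, for $A,A'\in\mathfrak h$, shows that $\mathfrak h$ is a Lie algebra.

Each $A_v$ is compact, as a norm limit of the operators $(U^{\epsilon v}(2\pi)-I)/\epsilon$. Its entries are $-i\widehat v(4(n-m))K_{nm}$. Taking $v=1$ gives $e^{isD}\in\Gamma$, where $D=\operatorname{diag}(K_{nn})$. For $n\ge1$, consider
$$\frac2\tau\int_0^\tau\cos\big(s(K_{nn}-K_{00})\big)\,e^{isD}A_ve^{-isD}\,ds\in\mathfrak h.$$
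As $\tau\to\infty$ this converges in norm, since $A_v$ is a norm limit of finite matrices and $e^{isD}$ is an isometry of $X$. By rational independence, only the entries $(n,0)$ and $(0,n)$ survive. They equal $z$ and $-\bar z$, where $z=-i\widehat v(4n)K_{n0}$ is an arbitrary complex number. These matrices, for $1\le n<N$, generate $\mathfrak{su}(N)$. ∎

For $N\ge2$, $SU(N)$ is transitive on the spheres of $\mathbf C^N$. Truncating expansions in the $e_n$, we see that the orbit of any $f\in S$ under $\bigcup_NSU(N)$ is dense in $S$ for the norm of $X$. Hence $\mathcal A(f,L^2)$ is dense in $S$.

We next solve a moment problem from two eigenstates at once. Choose $N_0\ge3$ such that $k_n(|K_{n0}|+|K_{n1}|)\ge c>0$ for $n\ge N_0$, and let $X_0$ be the closed span of these $e_n$ in $X$. For $z=\sum z_ne_n\in X_0$, define real controls $v_0[z],v_1[z]$ on $(0,2\pi)$ by
$$\widehat{v_m[z]}(4(n-m))=\frac{iz_nK_{nm}}{K_{n0}^2+K_{n1}^2}\qquad(n\ge N_0),$$
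all other coefficients of nonnegative index being zero. These are bounded real-linear maps from $X_0$ to $L^2(0,2\pi)$, and
$$A_{v_0[z]}e_0+A_{v_1[z]}e_1=z.\tag{14}$$
The following lemma is in the spirit of Coron's return method [C].

**Lemma 15.** *For each $f\in S$, there are a time $T$ and a control at which the map $L^2_T\ni u\mapsto U^u(T)f\in S$ is a submersion.*

*Proof.* For an invertible $W\in\mathcal G$, put $\Lambda_Wv=W^{-1}A_vWf$. This lies in $T_f$, because $W$ is isometric and $A_v$ is skew-symmetric for the $L^2$ product.

Choose $W_0,W_1\in\bigcup_NSU(N)$ with $W_mf$ close to $e_m$. By (14), the map $z\mapsto\sum_mA_{v_m[z]}W_mf$ is close to the inclusion $X_0\to X$, so it is Fredholm. The map $z\mapsto\sum_m\Lambda_{W_m}v_m[z]$ differs from it by an operator of finite rank. Thus $\operatorname{Ran}\Lambda_{W_0}+\operatorname{Ran}\Lambda_{W_1}$ is closed and has finite codimension.

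By Lemma 14, the closed span of the ranges of all $\Lambda_W$, $W\in\Gamma$, contains $\bigcup_N\mathfrak{su}(N)f$, which is dense in $T_f$. We can therefore add $W_2,\dots,W_p\in\Gamma$ so that $(v_i)\mapsto\sum_i\Lambda_{W_i}v_i$ is onto $T_f$.

Choose propagators $V_0$ close to $W_0$ and $V_i$ close to $W_iW_{i-1}^{-1}$, and put $U_i=V_i\cdots V_0$. Surjectivity is an open condition, so $\sum_i\Lambda_{U_i}$ is still onto $T_f$. Concatenate the controls producing $V_0,\dots,V_p$, inserting after each one a period with control $v_i$. At $(v_i)=0$, the differential of the final state is $U_p\sum_i\Lambda_{U_i}v_i$, which is onto $T_{U_pf}$. ∎

*Proof of Theorem 2(ii).* By homogeneity, it suffices to join any $f,g\in S$. By Lemma 15, $\mathcal A(\bar g,L^2)$ contains a nonempty open set $O\subset S$. By reversibility, the complex conjugate of any element of $O$ can be steered to $g$. The dense set $\mathcal A(f,L^2)$ contains such a conjugate. ∎

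### 4.5 Exact controllability of the cubic equation

After dividing $\psi$ by its $L^2$ norm, we work on $S$ with the small coupling $\sigma=\|\psi_0\|_{L^2}^2$. By reversibility, it suffices to steer every $f\in S$ with $\|f\|_{\mathcal H^1}\le M$ to the real state $e_0$.

Take the control of Lemma 15 for $e_0$, followed by a control returning to $e_0$. This is a loop of the linear equation at which the endpoint map is a submersion. By Proposition 7(a) and the implicit function theorem, there is a neighbourhood $O$ of $e_0$ in $S$ all of whose points can be steered to $e_0$, for all small $\sigma$.

Suppose that (iii) fails. Then there are $\sigma_n\to0$ and a bounded sequence $f_n\in S$ such that $f_n$ cannot be steered into $O$ with coupling $\sigma_n$. We may assume that $f_n\rightharpoonup f$ in $X$, so $f_n\to f$ in $L^2$ and $f\in S$.

By (ii), there is a linear trajectory $\psi$, with control $u$ on $[0,T]$, which goes from $f$ to $e_1$, evolves freely for one period, goes to $e_0$, and evolves freely for a last period. Let $z_n$ be the projection of $f-f_n$ on $X_0$. Let $w_n$ equal $v_1[z_n]$ and $v_0[z_n]$ on the two free periods, and $0$ elsewhere. Then $w_n\rightharpoonup0$ in $L^2_T$.

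Let $\psi+\xi_n$ be the linear solution with datum $f_n$ and control $u+w_n$. The $\xi_n$ are bounded in $Z_T$, and
$$\xi_n=e^{itH}(f_n-f)+\mathcal D(w_nK\psi)+\mathcal D((u+w_n)K\xi_n).\tag{15}$$
Moreover $\frac d{dt}\|\xi_n\|_{L^2}^2=2w_n\operatorname{Im}\langle K\psi,\xi_n\rangle$. The functions $\langle K\psi,\xi_n\rangle$ are bounded and equicontinuous, because $K\psi\in C([0,T];\mathcal H^{-1})$ and $\xi_n$ is bounded in $L^\infty_T\mathcal H^1\cap H^1(0,T;\mathcal H^{-1})$. As $w_n\rightharpoonup0$, it follows that $\xi_n\to0$ in $L^\infty_TL^2$.

By (11), the last term of (15) tends to $0$ in $Z_T$. By (14), the first two terms add up at time $T$ to $f_n-f+z_n$. This is the projection of $f_n-f$ on $e_0,\dots,e_{N_0-1}$, which tends to $0$. So the linear solutions end at points converging to $e_0$ in $X$. By Proposition 7(c), so do the solutions with coupling $\sigma_n$. They reach $O$ for large $n$, a contradiction. This proves Theorem 2. ∎

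## 5. Proof of Proposition 3

Take $\alpha=0$ in the definition of $\kappa_1$. Then
$$Kf-\kappa_1\Pi_1f=(1-\eta)f+\kappa_1(f-\Pi_1f)$$
defines a bounded operator on $\mathcal H^1$, whose contribution to $A_uf$ is at most $C\|u\|_{L^1}\|f\|_{\mathcal H^1}$. Put $F(t)=u(t)e^{itH}f$. By Lemma 10, the squared norm of the remaining contribution is at most
$$C\sum_\lambda\lambda^{-1/2}\|\widehat F(\lambda)\|^2_{\mathcal H^1}\le C\|F\|^2_{L^{4/3}_{2\pi}\mathcal H^1}.$$
Here we used the dual of the Hilbert-valued Sobolev embedding $H^{1/4}\subset L^4$ on the circle. So $K$ is $4/3$-admissible.

The Wronskian identity gives $4n\langle Ke_0,e_n\rangle=(h_1'h_{2n+1}-h_1h_{2n+1}')(1)$. From $h_n'=\sqrt{2n}\,h_{n-1}-\rho h_n$ and (4), we deduce
$$k_n|\langle Ke_0,e_n\rangle|\ge cn^{-1/4}\big(|\cos k_n|-o(1)\big).$$
The controls $v_N=N^{3/4}\mathbf 1_{[0,1/N]}$ tend weakly to $0$ in $L^{4/3}$. However, for large $N$,
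$$\|A_{v_N}e_0\|^2_{\mathcal H^1}\ge cN^{-1/2}\sum_{4n\le N}k_n^2|\langle Ke_0,e_n\rangle|^2\ge c'>0.$$
So $v\mapsto A_ve_0$ is not compact on $L^{4/3}$. As $\psi_0$ is a multiple of $e_0$, Proposition 7(b) and Lemma 13 give the result. ∎

## 6. Conclusion

Below the exponent $2$, the Ball-Marsden-Slemrod obstruction for (1) follows from Lipschitz well-posedness of the linear equation, at the price of an arbitrarily small increase in the integrability of the controls. At the exponent $2$, the same well-posedness is compatible with exact controllability in the radial energy space.

We have not estimated the control time or identified the exceptional values of $\nu$. For the potential of Theorem 2 and $\sigma=1$, global existence and controllability at large mass remain open.
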